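# Minimax Data Acquisition for Reinforcement Learning: The Optimal Error Decay Rate and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent has a fixed budget of samples to identify the optimal policy of a discounted Markov decision process with $S$ states, $A$ actions, effective horizon $H=1/(1-\gamma)$ and minimum action gap $\Delta$. Hu, Hu and Zhou (2026) measure efficiency by a large deviations rate, guarantee the order $\Delta^2/(SAH^4)$, and ask for a robustly optimal algorithm. We prove that, with a generative model, the optimal worst-case rate is
$$\Theta\!\left(\frac{\Delta^2}{SH^2(H+A)}\right),$$
with universal constants and no logarithmic factors. This holds both for their benchmark and for the actual error probability of adaptive algorithms. Our algorithm attains the rate without knowing $\Delta$, using about $\log_2\log_2H$ sampling stages, and this many stages are necessary in general. It beats every nonadaptive design by a factor of order $\min\{A,H\}$. We also give a guarantee along a single trajectory and a bound for finite budgets.

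## 1. Introduction

When experiments are expensive, the number of observations is often settled before learning begins. The learner then wants the probability of false selection (PFS), meaning the probability of reporting a suboptimal policy, to fall as quickly as possible with the budget. In a Markov decision process (MDP), the right allocation depends on the dynamics as well as on how close the actions are.

**Example 1 (Subscription Retention).** A firm tests offers on customer segments. Some offers keep a customer in the same segment for many periods, so an error in the estimated churn probability is compounded at every renewal. Measuring every offer precisely is wasteful, because only offers used by a good policy are repeated. However, the firm does not yet know which offers those are.

Hu, Hu and Zhou (2026) develop a large deviations framework for such problems. They call an algorithm *robustly optimal* if it is consistent and its allocation reaches the order of a worst-case benchmark $\mathcal R^*$. Their main theorem guarantees the order $\Delta^2/(SAH^4)$ in a small-gap regime, and they leave robust optimality open.

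A full answer needs two things besides a better algorithm. First, the order of $\mathcal R^*$ must be found. Their hard instance has at most $3S/2$ state-action pairs, so it does not determine the dependence on $A$. Second, their criterion inserts the realized allocation into a rate formula for static sampling. This does not control the PFS of an adaptive algorithm, which can be dominated by rare runs with a poor allocation.

### 1.1. Main Contributions

Throughout, write
$$\Phi:=\frac{\Delta^2}{SH^2(H+A)}.$$

**1.1.1. Optimal Rate.** The benchmark $\mathcal R^*$ and the minimax decay rate of the actual PFS are both of order $\Phi$ (Theorem 3). This improves the guarantee of Hu, Hu and Zhou by a factor of order $H\min\{A,H\}$.

**1.1.2. Algorithm.** One algorithm attains both rates and is therefore robustly optimal. It solves $O(S\log\log H)$ linear programs and does not use $\Delta$. Along a single trajectory, the same guarantee holds with $S$ replaced by a hitting time (Theorem 2).

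**1.1.3. Value of Adaptivity.** With $B$ stages the algorithm attains the order
$$\frac{\Delta^2}{SH^2\big(H+AH^{1/(2^B-1)}\big)}.$$
We prove matching lower bounds for $B=1$, and for general $B$ when $S$ and $A$ are comparable (Theorem 4).

**1.1.4. Finite Budgets.** If $\Delta$ is known, a second algorithm has PFS at most $8SA\exp(-10^{-6}\Phi T)$ at every budget $T$ (Theorem 5).

### 1.2. Literature Review

**1.2.1. Reinforcement Learning.** Uniform sampling was analyzed by Azar et al. (2013), whose total variance argument and self-loop instance we adapt. The sharp bound of Zurek and Chen (2026) implies that uniform sampling has decay rate $\Omega(\Delta^2/(SAH^3))$. Replacing $H^4$ by $H^3$ is therefore already known. Our result concerns the further factor $\min\{A,H\}$.

Two fixed-confidence papers are closest to ours. Corollary 1 of Al Marjani and Proutiere (2021) implies that the characteristic time is $O(1/\Phi)$, so the expression $\Phi$ is implicit in their work. Their allocation depends on the unknown optimal policy. Their guarantees concern the asymptotic stopping time and give no fixed-budget decay rate.

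Zanette et al. (2019) showed that suboptimal actions need no horizon dependence beyond the scale of the value function and an additive term. Their algorithm starts with order $SH^2\log(1/\delta)$ samples per pair. Tuned to a known gap and stopped at the budget, it yields at best the order $\min\{\Phi,1/(S^2AH^2)\}$, and its analysis loses logarithmic factors. We remove the second term, the logarithms and the need to know the gap.

**1.2.2. Ranking and Selection.** Rates for static allocations go back to Glynn and Juneja (2004). Komiyama et al. (2022) study minimax decay rates of adaptive bandit algorithms, and our multistage lower bound uses a time-varying change of measure in their spirit. Degenne (2023) shows that the best static rate generally cannot be attained on all instances at once. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones without knowing the complexity. Their error bound has the form $\exp(-cT/\log T)$, which does not give a positive decay rate.

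**1.2.3. Adaptive Experiment Design.** Doubly exponential schedules are familiar from batched bandits (Perchet et al. 2016). Johnson et al. (2024) prove a $\log\log d$ lower bound on the number of batches under $d$-dimensional function approximation. Our bound is tabular and is driven by the horizon. Its construction follows the idea of pointer chasing (Nisan and Wigderson 1993).

Section 2 sets up the problem and states the limits on any algorithm. Section 3 gives the algorithm and its guarantees. Section 4 treats large state spaces, and Section 5 concludes. Proofs are in the appendix.

## 2. Data Acquisition for Reinforcement Learning

### 2.1. Discounted MDPs and Sampling Protocols

An MDP $\mathcal M$ has $S$ states, $A\ge2$ actions per state, transition laws $P_{sa}$, and rewards in $[0,1]$ with means $r_{sa}$. The discount factor is $\gamma\in[1/2,1)$, so $H\ge2$. Let $V$ and $Q$ be the optimal value functions, and let $\Delta_{sa}=V(s)-Q(s,a)$.

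The class $\mathfrak M(\Delta)$ consists of the MDPs with a unique optimal policy $\pi^*$ and with $\Delta_{sa}\ge\Delta$ whenever $a\ne\pi^*(s)$. We take $\Delta\le1$. This loses nothing, since at a state minimizing $V$ all gaps are at most $(1-\gamma)\min V\le1$.

One sample of $(s,a)$ reveals a reward and a next state. We consider two protocols.

- **Generative model.** The learner may sample any pair. This is the default protocol. It is also the one in which Hu, Hu and Zhou define $\mathcal R^*$ and carry out their worst-case comparison.
- **Single trajectory.** The learner chooses only the action at the current state. Let $\tau$ be the supremum of $\mathbb E_i[\min\{t\ge1:s_t=s\}]$ over states $i,s$ and all history-dependent policies. It is finite for ergodic MDPs.

The symbol $\asymp$ denotes equality up to universal constants.

### 2.2. Efficiency Measures

An algorithm receives a budget $T$ and returns a policy $\hat\pi_T$. The minimax decay rate of the PFS is
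$$E^*:=\sup_{\text{algorithms}}\ \inf_{\mathcal M\in\mathfrak M(\Delta)}\ \liminf_{T\to\infty}-\frac1T\log\mathbb P_{\mathcal M}(\hat\pi_T\ne\pi^*).$$
A *$B$-stage algorithm* samples in $B$ batches. It fixes the sample counts of each batch using earlier batches and internal randomization. Let $E_B^*$ be the same supremum over these algorithms.

A *model* $(x,y)$ consists of a transition kernel $x$ and mean rewards $y\in[0,1]^{S\times A}$. For an allocation $\omega$ in the probability simplex, the static rate of Hu, Hu and Zhou is
$$\mathcal R(\mathcal M,\omega):=\inf\Big\{\sum_{s,a}\omega_{sa}\big(\mathrm{KL}(x_{sa}\|P_{sa})+I_{sa}(y_{sa})\big):\ \pi^*\text{ is not optimal for }(x,y)\Big\}.$$
Here $I_{sa}$ is the Cramér transform of the reward. Hoeffding's lemma gives $I_{sa}(y)\ge2(y-r_{sa})^2$. Their benchmark is
$$\mathcal R^*:=\inf_{\mathcal M\in\mathfrak M(\Delta)}\sup_\omega\mathcal R(\mathcal M,\omega).$$

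### 2.3. Robust Optimality and Its Limits

**Definition 1** (Hu, Hu and Zhou 2026). Let $\alpha(T)$ be the vector of sample counts divided by $T$. An algorithm is *robustly optimal* if there is a universal $c>0$ such that, for every $\mathcal M\in\mathfrak M(\Delta)$, almost surely $\hat\pi_T\to\pi^*$ and $\liminf_T\mathcal R(\mathcal M,\alpha(T))\ge c\,\mathcal R^*$.

**Theorem 1.** *Let $S\ge5$ and $\Delta\le1/200$. There is a universal constant $C$ such that the following hold.*

*(a) $\mathcal R^*\le C\Phi$ and $E^*\le C\Phi$. Moreover, for every algorithm and every $T$, some $\mathcal M\in\mathfrak M(\Delta)$ has PFS at least $\frac14e^{-C\Phi T}$.*

*(b) Let $\gamma\ge3/4$ and $\tau_0\ge SH$. Every single-trajectory algorithm has decay rate at most $C\Delta^2/(\tau_0AH^2)$ on some ergodic $\mathcal M\in\mathfrak M(\Delta)$ with $\tau\le\tau_0$.*

By part (b), no single-trajectory algorithm has a positive decay rate uniformly over ergodic MDPs. A trajectory guarantee must involve a quantity such as $\tau$.

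## 3. Algorithm with Optimal Data Acquisition

### 3.1. Sufficient Sampling Ratios

The design rests on one observation. An optimal action needs many samples only if a nearly optimal policy returns to its state many times. At such a state the optimal action is easy to recognize, because a policy that returns often and acts wrongly there pays the gap on every visit.

Fix $\mathcal M\in\mathfrak M(\Delta)$ and write $\mu(s)=\sum_a\mu_{sa}$. The discounted occupancy measures under a kernel $x$, started at state $i$, form the polytope
$$\mathcal O_x(i):=\Big\{\mu\ge0:\ \mu(s')=\mathbf 1\{s'=i\}+\gamma\sum_{s,a}\mu_{sa}x_{sa}(s')\ \text{ for all }s'\Big\}.$$
Each $\mu\in\mathcal O_x(i)$ has total mass $H$. For every function $f$ on the states,
$$\sum_{s,a}\mu_{sa}\big(f(s)-\gamma x_{sa}f\big)=f(i).\tag{1}$$
Define the normalized loss of $\mu$ and the Bellman residual of $(x,y)$ by
$$z(\mu):=\frac1\Delta\sum_{s,a}\mu_{sa}\Delta_{sa},\qquad \xi_{sa}:=y_{sa}-r_{sa}+\gamma(x_{sa}-P_{sa})V.$$
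The mass of $\mu$ on suboptimal pairs is at most $z(\mu)$. Since $y_{sa}=\xi_{sa}-\Delta_{sa}+V(s)-\gamma x_{sa}V$, identity (1) gives
$$\langle\mu,y\rangle=V(i)+\langle\mu,\xi\rangle-\Delta z(\mu).\tag{2}$$

**Definition 2.** The *recurrence index* of state $s$ under kernel $x$ is
$$g_x(s):=\max_{\mu\in\mathcal O_x(s)}\{\mu(s)-4z(\mu)\}.$$
We write $g=g_P$.

**Definition 3.** Fix $\bar n>0$ and counts $n_{sa}\ge\bar n$. Put $\kappa=10^{-5}$ and $d_{sa}=\mathrm{KL}(x_{sa}\|P_{sa})+2(y_{sa}-r_{sa})^2$. A model is *plausible* if
$$\sum_{s,a}n_{sa}d_{sa}\le\kappa\bar n\Delta^2/H^2.$$

**Lemma 1.** *We have $1\le g_x(s)\le H$. For every $i$ and every $\mu\in\mathcal O_x(i)$, we have $\mu(s)\le g_x(s)+4z(\mu)$. If $(x,y)$ is plausible, then $g/2\le g_x\le2g$.*

Let $\sigma_{sa}^2$ be the variance of $V$ under $x_{sa}$, and let $v_{sa}=8\gamma^2\sigma_{sa}^2+3$. The next lemma is a version of the total variance bound of Azar et al. (2013).

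**Lemma 2.** *If $\|\xi\|_\infty\le1$, then $\langle\mu,v\rangle\le35H^2(1+z(\mu)/H)$ for all $i$ and $\mu\in\mathcal O_x(i)$.*

Together, these lemmas control the estimation error of all policies at once.

**Lemma 3.** *Let $(x,y)$ be plausible and let $u\in[1,H]$. Suppose that*
$$n_{s\pi^*(s)}\ge\frac{\bar n\,g(s)}{2u^2}\quad\text{for all }s.\tag{3}$$
*Then $|\langle\mu,\xi\rangle|\le\frac{\Delta}{12}\big(u+z(\mu)\big)$ for all $i$ and $\mu\in\mathcal O_x(i)$.*

When $u$ is large this error far exceeds $\Delta$, so the optimal policy of $(x,y)$ may be wrong. We therefore require $u$ discounted visits to $s$, through the linear program
$$\mathrm{LP}(s,u):\qquad\max\big\{\langle\mu,y\rangle:\ \mu\in\mathcal O_x(s),\ \mu(s)\ge u\big\}.$$

**Lemma 4.** *Assume the hypotheses of Lemma 3.*

*(a) If $g(s)\ge2u$, then $\mathrm{LP}(s,u)$ is feasible, and every solution $\hat\mu$ satisfies $\hat\mu_{s\pi^*(s)}>\hat\mu(s)/2$.*

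*(b) If $u=1$, then $\pi^*$ is the unique optimal policy of $(x,y)$.*

### 3.2. Staged Recurrence Sampling Algorithm

Let $B^*=\lfloor\log_2(1+\log_2H)\rfloor$. For $1\le B\le B^*$, set
$$\lambda=H^{1/(2^B-1)},\qquad G_k=\lambda^{2^{B-k}-1}\quad(0\le k\le B).$$
Then
$$\lambda\ge2,\qquad G_0=H,\qquad G_B=1,\qquad G_{k-1}=\lambda G_k^2,\qquad G_k\le2^{-k}H.\tag{4}$$
For $B=B^*$ we have $\log_2H<2^{B+1}-1\le3(2^B-1)$, so $\lambda<8$.

**Algorithm 1 (Staged Recurrence Sampling).** The inputs are $T$ and $B$. Stage $k\ge2$ has $\lfloor2^{-k}T\rfloor$ steps, and stage 1 has the remaining steps. With a generative model, visit the states in cyclic order. Otherwise, follow the trajectory.

1. In stage 1, cycle through the actions at each state.
2. After stage $k<B$, form the empirical model $(x,y)$ from all samples so far. For each $s$, find a solution $\hat\mu$ of $\mathrm{LP}(s,G_k)$. Throughout stage $k+1$, play at $s$ one action that maximizes $\hat\mu_{sa}$.
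3. After stage $B$, return an optimal policy of the empirical model.

Unsampled pairs receive arbitrary estimates. If a program is infeasible, an arbitrary action is played at that state.

### 3.3. Optimality Analysis

In the next theorem, set $\tau=S$ under the generative model.

**Theorem 2.** *Let $\mathcal M\in\mathfrak M(\Delta)$, $1\le B\le B^*$, and $T\ge64\tau(H+\lambda A)$. Define*
$$\Gamma=\frac{\kappa}{128}\cdot\frac{\Delta^2}{\tau H^2(H+\lambda A)}.$$
*Under either protocol, with probability at least $1-2(T+1)^{SA(S+2)}e^{-\Gamma T}$, Algorithm 1 satisfies both $\hat\pi_T=\pi^*$ and $\mathcal R(\mathcal M,\alpha(T))\ge2\Gamma$.*

The algorithm uses neither $\Delta$ nor $\tau$, so the bound holds with the true minimum gap of each instance. Combining it with Theorem 1 gives the main result.

**Theorem 3 (Robust and Minimax Optimality).** *Let $S\ge5$, $A\ge2$, $\gamma\ge1/2$ and $\Delta\le1/200$. Then*
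$$E^*\asymp\mathcal R^*\asymp\frac{\Delta^2}{SH^2(H+A)}=\frac{(1-\gamma)^3\Delta^2}{S\big(1+(1-\gamma)A\big)}.$$
*Algorithm 1 with $B=B^*$ is robustly optimal, and its PFS decays at rate $\Omega(E^*)$ on every $\mathcal M\in\mathfrak M(\Delta)$.*

**Remark 1.** Along a trajectory, the choice $B=B^*$ gives the rate $\Omega(\Delta^2/(\tau H^2(H+A)))$. This reaches the generative benchmark when $\tau=O(S)$. It matches Theorem 1(b) when $A\ge H$.

The number of stages cannot be reduced in general.

**Theorem 4.** *Assume the conditions of Theorem 3, and let $1\le B\le B^*$. If $B=1$, or if $2A+B+4\le S\le8A$, then*
$$E_B^*\asymp\frac{\Delta^2}{SH^2\big(H+AH^{1/(2^B-1)}\big)}.$$

Suppose that $A\ge H$ and $S$ lies in the stated range. Then one, two and three stages lose factors of order $H$, $H^{1/3}$ and $H^{1/7}$ against $E^*$. A bounded loss requires $B\ge\log_2\log_2H-O(1)$.

## 4. Extension to Large State Spaces

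The prefactor in Theorem 2 does not affect the decay rate, but it matters at moderate budgets when $S$ is large. If $\Delta$ is known and a generative model is available, it can be replaced by $8SA$.

The method keeps a set $K$ of well-sampled pairs and is optimistic outside it, as in R-max (Brafman and Tennenholtz 2002). Here the bonus is only half the gap. This directs a constant fraction of the exploration to optimal pairs.

**Algorithm 2 (Half-Gap Optimism).** Set $n=\lfloor T/(S(A+20H))\rfloor$ and $N=\lceil Hn\rceil$. Build $(x,y)$ from $n$ samples of each pair. Start with $K=\emptyset$ and credits $w_{sa}=0$, and repeat the following steps.

1. Compute a deterministic optimal policy $\pi$ for the kernel $x$ and rewards $y+\frac\Delta2\mathbf 1_{K^c}$. If $(s,\pi(s))\in K$ for all $s$, return $\pi$.
2. Choose $s$ with $(s,\pi(s))\notin K$, and let $\mu\in\mathcal O_x(s)$ be the occupancy measure of $\pi$. Raise the credits of the pairs outside $K$ in proportion to $\mu$, until a pair outside $K$ has credit 1.
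3. Add one such pair to $K$. If $|K|>10S$, stop and return any policy. Otherwise, replace that pair's estimates by those from $N$ fresh samples.

Since $N\le2Hn$, the algorithm uses at most $T$ samples.

**Theorem 5.** *For every $T$ and every $\mathcal M\in\mathfrak M(\Delta)$, the PFS of Algorithm 2 is at most $8SA\exp(-10^{-6}\Phi T)$.*

Thus $O\big(SH^2(H+A)\Delta^{-2}\log(SA/\delta)\big)$ samples identify $\pi^*$ with probability $1-\delta$. Under the conditions of Theorem 1(a), this is optimal up to a constant whenever $\delta\le1/(SA)$.

## 5. Conclusions

The optimal worst-case decay rate for fixed-budget policy identification is of order $\Delta^2/(SH^2(H+A))$. It can be attained without knowing the gap and with few changes of the sampling policy. This answers the robust optimality question of Hu, Hu and Zhou.

Their question of instance-wise exact optimality is not addressed here, and our constants are far from sharp. The trajectory bound is matched only for $A\ge H$ and $\tau_0\ge SH$. For $B\ge2$, the stage lower bound assumes that $S$ and $A$ are comparable.

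# Appendix: Proofs of Statements

## A.1. Proof of Theorem 1

**Construction.** Actions are either *live* or *dead*. A dead action has reward 0 and moves to a state $\bot$. The states $\top,\bot,o$ each have one live action, a self-loop with reward $1$, $\frac12$, $\frac34$ respectively. Unused states are copies of $o$.

Every other state $s$ has a parameter $q\in[1/H,1]$. Each of its live actions has reward $\frac34$, a bias $p\in[-\frac18,\frac18]$, and a target $s^+\notin\{s,\top,\bot\}$. The action moves to
$$s,\quad\top,\quad\bot,\quad s^+\qquad\text{with probabilities}\qquad1-q,\quad q(\tfrac14+p),\quad q(\tfrac14-p),\quad\tfrac q2.$$

Since $V\ge H/2=V(\bot)$, dead actions have gap at least $\frac12$. Put $\bar V=V-3H/4$, so that $\bar V(\top)=H/4$, $\bar V(\bot)=-H/4$ and $\bar V(o)=0$. Define the *score* of a live action as $\psi_a=pH+\bar V(s^+)$. Then
$$Q(s,a)-\tfrac34H=\gamma(1-q)\bar V(s)+\tfrac{\gamma q}2\psi_a.$$
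With $\theta_q=\frac{\gamma q}{2(1-\gamma+\gamma q)}\ge\frac16$, this gives
$$\bar V(s)=\theta_q\max_a\psi_a,\qquad\Delta_{sa}\ge\frac q4\Big(\max_{a'}\psi_{a'}-\psi_a\Big).\tag{5}$$
Bounding KL by $\chi^2$, two transition laws that differ only in their biases $p,p'$ satisfy
$$\mathrm{KL}\le11q(p-p')^2.\tag{6}$$
Set $\epsilon=24\Delta/H$. Then $2\epsilon\le\epsilon H\le\frac18$.

**Testing argument.** Suppose that $\mathcal M_0,\dots,\mathcal M_J\in\mathfrak M(\Delta)$. Suppose each $\mathcal M_j$ with $j\ge1$ has a different optimal policy from $\mathcal M_0$ and differs from it only in the transition law at one pair $e_j$. Assume that the $e_j$ are distinct and that the divergence at $e_j$ is at most $D$ in both directions.

Then $\mathcal R(\mathcal M_0,\omega)\le D\min_j\omega_{e_j}\le D/J$ for every $\omega$.

For any algorithm, some $e_j$ is sampled at most $T/J$ times in expectation under $\mathcal M_0$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le TD/J$. The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $F$. Hence one of the two MDPs has PFS at least $\frac14e^{-TD/J}$.

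The family is finite, so one member satisfies this bound for infinitely many $T$. Its decay rate is at most $D/J$.

**Part (a).** We use two families.

*Family I.* Take $S-3$ states with $q=1$, with all actions live and all targets equal to $o$. Action 1 has bias $\epsilon$ and the others have bias 0. An alternative raises one zero bias to $2\epsilon$, which changes the optimal policy. By (5), all gaps are at least $\Delta$. Here $J=(S-3)(A-1)$ and $D=44\epsilon^2$, so $D/J=O(\Delta^2/(SAH^2))$.

*Family II.* Take $J=\lfloor(S-3)/2\rfloor$ couples of states $(b_j,b_j')$.

- State $b_j$ has $q=1/H$ and one live action, with bias $-\epsilon$ and target $o$.
- State $b'_j$ has $q=1$ and two live actions, with bias 0 and targets $o$ and $b_j$.

Alternative $j$ changes the bias at $b_j$ to $+\epsilon$. By (5), $\bar V(b_j)$ has the sign of the bias and magnitude at least $\epsilon H/6=4\Delta$. So the gap at $b'_j$ is at least $\Delta$, and the optimal action there switches. Here $D=44\epsilon^2/H$, so $D/J=O(\Delta^2/(SH^3))$.

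The smaller of the two bounds is $O(\Phi)$.

**Part (b).** Build Family I for the discount factor $\gamma^2\ge\frac12$, with a single nonabsorbing state $b$. The corresponding horizon is at least $H/2$, so $D=O(\Delta^2/H^2)$.

Let $\nu$ put mass $H/\tau_0\le1/S$ on $b$ and spread the rest evenly over the other states. Replace each $P_{sa}$ by $\gamma P_{sa}+(1-\gamma)\nu$, and use the discount factor $\gamma$. The Bellman equation shows that all optimal values shift by one constant, so the gaps are unchanged. By convexity, the divergences do not increase.

At each step, every state is now entered with probability at least $1/\tau_0$. So the MDPs are ergodic, with $\tau\le\tau_0$. State $b$ is entered with probability exactly $1/\tau_0$. Hence one of the $A-1$ distinguishing pairs has expected count at most $(1+T/\tau_0)/(A-1)$. The testing argument bounds the decay rate by $D/(\tau_0(A-1))$. ∎

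## A.2. Proof of Lemma 1

Fix $s$. Let $W_x$ be the optimal value function for the kernel $x$ and the reward $(i,a)\mapsto\mathbf 1\{i=s\}-4\Delta_{ia}/\Delta$. Then
$$W_x(i)=\max_{\mu\in\mathcal O_x(i)}\{\mu(s)-4z(\mu)\}\le H.$$
Playing $\pi^*$ shows that $W_x\ge0$ and $W_x(s)\ge1$. Rewards away from $s$ are nonpositive, so $W_x(i)\le\gamma\max W_x$ for $i\ne s$. Therefore $\max W_x=W_x(s)=g_x(s)$. This proves the first two claims.

A plausible model has $d_{ia}\le\kappa/H^2$ for every pair. By Pinsker's inequality, $x_{ia}$ is within total variation distance $1/(4H)$ of $P_{ia}$. Since $0\le W_P\le g(s)$, the Bellman operator for $x$ moves $W_P$ by at most $g(s)/(4H)$. This operator is a $\gamma$-contraction with fixed point $W_x$, so $\|W_x-W_P\|_\infty\le g(s)/4$. ∎

## A.3. Proof of Lemma 2

We have
$$\gamma^2\sigma_{sa}^2\le\big(\gamma x_{sa}V^2-V(s)^2\big)+\big(V(s)^2-(\gamma x_{sa}V)^2\big).$$
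By (1) with $f=V^2$, the first term sums against $\mu$ to $-V(i)^2\le0$.

For the second term, note that $0\le V(s)+\gamma x_{sa}V\le2H$ and
$$V(s)-\gamma x_{sa}V=y_{sa}+\Delta_{sa}-\xi_{sa}\le2+\Delta_{sa}.$$
Hence $\sum_{s,a}\mu_{sa}\gamma^2\sigma_{sa}^2\le4H^2+2H\Delta z(\mu)$. Since $\Delta\le1$,
$$\langle\mu,v\rangle\le32H^2+16Hz(\mu)+3H\le35H^2\big(1+z(\mu)/H\big).\qquad∎$$

## A.4. Proof of Lemma 3

Fix a pair and drop its subscripts. Let $h^2=\sum_{s'}(\sqrt{x(s')}-\sqrt{P(s')})^2$. Then $h^2\le\mathrm{KL}(x\|P)\le\kappa/H^2$. Apply the identity
$$x-P=2\sqrt x\,(\sqrt x-\sqrt P)-(\sqrt x-\sqrt P)^2$$
to the centered function $V-xV$, which is bounded by $H$. Cauchy–Schwarz gives
$$|(x-P)V|\le2\sigma h+Hh^2\le(2\sigma+1)h.$$
A second application of Cauchy–Schwarz gives
$$\xi^2\le d\,\big(\tfrac12+(2\gamma\sigma+1)^2\big)\le d\,v.$$
Since $\sigma\le H/2$, we also have $\xi^2\le\kappa(2H^2+3)/H^2\le1$. So Lemma 2 applies.

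Write $z=z(\mu)$. A suboptimal pair has $\mu_{sa}\le z$. By Lemma 1, an optimal pair has $\mu_{sa}\le2g(s)+4z$. Using (3) and $n_{sa}\ge\bar n$, in both cases
$$\frac{\mu_{sa}}{n_{sa}}\le\frac{4(u^2+z)}{\bar n}.$$
Cauchy–Schwarz, plausibility and Lemma 2 now give
$$\langle\mu,\xi\rangle^2\le\Big(\sum_{s,a}n_{sa}d_{sa}\Big)\Big(\sum_{s,a}\frac{\mu_{sa}^2v_{sa}}{n_{sa}}\Big)\le140\kappa\Delta^2(u^2+z)(1+z/H).$$
Because $1\le u\le H$, we have $(u^2+z)(1+z/H)\le(u+z)^2$. Finally, $140\kappa\le1/144$. ∎

## A.5. Proof of Lemma 4

Suppose that $\hat\mu,\mu'\in\mathcal O_x(s)$ and $\langle\hat\mu,y\rangle\ge\langle\mu',y\rangle$. Then (2) and Lemma 3 give
$$11z(\hat\mu)\le13z(\mu')+2u.\tag{7}$$
Let $\mu^*\in\mathcal O_x(s)$ be the occupancy measure of $\pi^*$, so that $z(\mu^*)=0$.

(a) Lemma 1 gives $g_x(s)\ge u$. So some $\mu^0\in\mathcal O_x(s)$ satisfies $\mu^0(s)\ge u+4z(\mu^0)$. Put $\theta=u/\mu^0(s)\le1$ and $\mu'=\theta\mu^0+(1-\theta)\mu^*$. Then $\mu'(s)\ge u$, so the program is feasible. Also $z(\mu')\le u/4$.

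By (7), any solution has $z(\hat\mu)\le21u/44<\hat\mu(s)/2$. Suboptimal actions therefore carry less than half of the mass at $s$.

(b) Let $\hat\mu\in\mathcal O_x(s)$ be the occupancy measure of a deterministic optimal policy of $(x,y)$. Taking $\mu'=\mu^*$ in (7) gives $z(\hat\mu)\le2/11$. An action other than $\pi^*(s)$ at $s$ would force $z(\hat\mu)\ge1$. This holds for every $s$, so the policy is $\pi^*$. ∎

## A.6. Proof of Theorem 2

Set $\bar n=T/(64\tau(H+\lambda A))\ge1$. Then $\kappa\bar n\Delta^2/H^2=2\Gamma T$.

**Step 1: Concentration.** Attach an independent i.i.d. sequence of observations to each pair, and let the $m$th visit read the $m$th entry. Let $d_{sa}^{(m)}$ be the value of $d_{sa}$ for the empirical model of the first $m$ entries. Put $Z_{sa}=\max_{1\le m\le T}m\,d_{sa}^{(m)}$.

There are at most $(m+1)^S$ empirical laws $x$, and each has probability at most $e^{-m\mathrm{KL}(x\|P)}$. Hence $\mathbb Ee^{m\mathrm{KL}(x\|P)}\le(m+1)^S$.

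The variable $Y=2m(y-r)^2$ is at most $2m$, and Hoeffding's inequality gives $\mathbb P(Y>t)\le2e^{-t}$. Hence $\mathbb Ee^Y\le1+4m$.

By Cauchy–Schwarz and a sum over $m$,
$$\mathbb Ee^{Z_{sa}/2}\le T\sqrt{(T+1)^S(1+4T)}\le(T+1)^{S+2}.$$
The $Z_{sa}$ are independent, so the event $\mathcal E_1=\{\sum_{s,a}Z_{sa}\le2\Gamma T\}$ fails with probability at most $(T+1)^{SA(S+2)}e^{-\Gamma T}$.

**Step 2: Visits.** Let $\mathcal E_2$ be the event that, in each stage $k$, each state is visited at least $2^{-k}T/(16\tau)$ times. Since $2^B\le H$, we have $2^{-k}T\ge64\tau$. With cyclic sampling, $\mathcal E_2$ always holds.

On a trajectory, split stage $k$ into blocks of $\lfloor2\tau\rfloor+1\le3\tau$ steps. There are $m\ge2^{-k}T/(4\tau)$ full blocks. By Markov's inequality, each block visits a given state with conditional probability at least $\frac12$. By the Azuma–Hoeffding inequality, fewer than $m/4$ blocks do so with probability at most $e^{-m/8}$. Thus
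$$\mathbb P(\mathcal E_2^c)\le SBe^{-T/(32\tau H)}\le(T+1)^{SA(S+2)}e^{-\Gamma T}.$$

From now on, work on $\mathcal E_1\cap\mathcal E_2$. Three facts follow.

- Stage 1 samples each pair at least $\lfloor2\lambda\bar n\rfloor\ge\lambda\bar n$ times.
- Stage $k+1$ visits each state at least $2^{1-k}H\bar n\ge G_{k-1}\bar n$ times, by (4).
- The empirical model after stage $k$ is plausible for the cumulative counts $n^k$.

**Step 3: Induction.** We claim that, for $k=1,\dots,B$,
$$g(s)\ge2G_{k-1}\quad\Longrightarrow\quad n^k_{s\pi^*(s)}\ge\bar n\,g(s)/2.\tag{8}$$
For $k=1$ this is vacuous, since $g\le H=G_0$.

Statement (8) implies (3) with $u=G_k$. For the states covered by (8), this holds because $G_k\ge1$. Every other state has $g(s)<2G_{k-1}=2\lambda G_k^2$, so its stage 1 count suffices.

Suppose that (8) holds for some $k<B$, and take $s$ with $2G_k\le g(s)<2G_{k-1}$. By Lemma 4(a), stage $k+1$ plays $\pi^*(s)$ at $s$. This pair receives at least $G_{k-1}\bar n\ge\bar ng(s)/2$ samples. Counts never decrease, so (8) holds for $k+1$.

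**Step 4: Conclusion.** At $k=B$, condition (3) holds with $u=1$. By Lemma 4(b), every model that is plausible for $n^B$ has $\pi^*$ as its unique optimal policy. This includes the empirical model, so $\hat\pi_T=\pi^*$.

It also shows that any model in which $\pi^*$ is not optimal has $\sum_{s,a}n^B_{sa}d_{sa}>2\Gamma T$. Since $I_{sa}(y)\ge2(y-r_{sa})^2$, we obtain $\mathcal R(\mathcal M,\alpha(T))\ge2\Gamma$. ∎

## A.7. Proof of Theorem 3

Take $B=B^*$ and $\tau=S$ in Theorem 2. Since $\lambda<8$, we have $\Gamma\ge\kappa\Phi/1024$. The PFS decays at rate at least $\Gamma$, so $E^*\ge\Gamma$.

The failure probabilities are summable in $T$. By the Borel–Cantelli lemma, almost surely $\hat\pi_T=\pi^*$ and $\mathcal R(\mathcal M,\alpha(T))\ge2\Gamma$ for all large $T$. This holds however the runs for different budgets are coupled. In particular, $\mathcal R^*\ge2\Gamma$. Theorem 1(a) supplies the matching upper bounds. ∎

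## A.8. Proof of Theorem 4

Algorithm 1 has $B$ stages, so Theorem 2 gives the lower bound on $E_B^*$. For the upper bound we use the construction and the constant $\epsilon$ of Section A.1.

**One stage.** The expected counts do not depend on the MDP. In Family II, choose the pair $(b_j,a)$ with the smallest expected count, and make $a$ the live action at $b_j$. This count is at most $T/(JA)$. There are finitely many choices, so the testing argument gives $E_1^*=O(\Delta^2/(SAH^3))$, as required.

**Several stages: the instances.** For $0\le j\le B$, put
$$m_j=\lceil2^{j-B}A\rceil,\qquad F_j=2\cdot4^{j-B}G_j.$$
With $l=B-j$, we have $F_j\ge2^{2^l-2l}\ge1$. Also $F_B=2\le H$, and $F_j\le G_j\le H$ for $j<B$. By (4),
$$\frac{F_j^2}{F_{j-1}}=\frac{8\cdot4^{j-B}}\lambda\le\frac{16\,m_jm_{j-1}}{\lambda A^2}.\tag{9}$$

Let $m_{B+1}=1$. For $1\le j\le B+1$, layer $j$ consists of the states $(j,i)$ with $1\le i\le m_j$, each with $q=1/F_{j-1}$. Together with $\top,\bot,o$, this uses at most $2A+B+4$ states.

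For an index $\mathbf i=(i_0,\dots,i_B)$ with $1\le i_j\le m_j$, define $\mathcal M_{\mathbf i}$ as follows.

- In layer 1, only action $i_0$ is live, and its target is $o$.
- In layer $j\ge2$, each action $a\le m_{j-1}$ is live, with target $(j-1,a)$.
- For $1\le j\le B$, the pair $e_j=((j,i_j),i_{j-1})$ has bias $\epsilon F_j\le\frac18$. All other biases are zero.

We show by induction that action $i_{j-1}$ is optimal throughout layer $j$, with all gaps at least $\Delta$. This is clear for $j=1$. Suppose it holds for some $j\le B$. By (5), the value of $(j,i_j)$ exceeds that of every other state in its layer by at least $\epsilon F_jH/6=4\Delta F_j$. By (5) again, action $i_j$ is optimal in layer $j+1$, with gaps at least $\Delta$.

Hence $\mathcal M_{\mathbf i}\in\mathfrak M(\Delta)$, and the optimal action at the last state is $i_B$.

**Several stages: change of measure.** Draw $\mathbf i$ uniformly. Let $\mathbb P$ be the joint law of $\mathbf i$ and a run of the algorithm on $\mathcal M_{\mathbf i}$. Define $\mathbb Q$ in the same way, except that $e_j$ has bias zero during stages $1,\dots,j$.

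Under $\mathbb Q$, the sampling laws in stage $k$ depend only on $i_0,\dots,i_{k-1}$. Let $N_j$ be the vector of counts through stage $j$. It is determined by stages $1,\dots,j-1$ and the internal randomization. So under $\mathbb Q$ it is independent of $(i_{j-1},i_j)$.

Let $T_j$ be the total number of samples taken in layer $j$. Since $e_j$ is uniform over $m_jm_{j-1}$ pairs of that layer,
$$\mathbb E_{\mathbb Q}N_j(e_j)\le\frac{\mathbb E_{\mathbb Q}T_j}{m_jm_{j-1}}.$$
The chain rule, (6), (9) and $\sum_jT_j\le T$ give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{j=1}^B\frac{11\epsilon^2F_j^2}{F_{j-1}}\,\mathbb E_{\mathbb Q}N_j(e_j)\le\frac{176\,\epsilon^2T}{\lambda A^2}.$$

Under $\mathbb Q$, the whole run is independent of $i_B$, which is uniform on $A\ge2$ values. So $\mathbb Q(\text{error})\ge\frac12$. The data processing inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\text{error})\log\frac1{\mathbb P(\text{error})}-\log2.$$
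Therefore $\mathbb P(\text{error})\ge\frac14\exp(-352\epsilon^2T/(\lambda A^2))$.

The family is finite and $S\le8A$, so $E_B^*=O(\Delta^2/(\lambda SAH^2))$. Combining this with $E^*_B=O(\Delta^2/(SH^3))$ from Theorem 1(a) completes the proof. ∎

## A.9. Proof of Theorem 5

If $n=0$, the stated bound exceeds one. Otherwise $n\ge T/(40S(H+A))$, and
$$L:=\frac{n\Delta^2}{14000H^2}\ge10^{-6}\Phi T.$$

**Concentration.** Draw the initial and the fresh batch for every pair in advance. We use Theorem 4 of Maurer and Pontil (2009) in both directions. It states that, for $N\ge2$ i.i.d. variables in $[0,H]$ with unbiased sample variance $\hat\sigma^2$, the error of the sample mean is at most
$$\sqrt{\frac{2\hat\sigma^2L}N}+\frac{7HL}{3(N-1)}$$
with probability at least $1-4e^{-L}$.

Apply this to $V(s')$ in each fresh batch, where $\hat\sigma^2\le2\sigma_{sa}^2$. Apply Hoeffding's inequality to the rewards in each fresh batch. In each initial batch, apply Hoeffding's inequality to the reward plus $\gamma V(s')$, which lies in $[0,H]$.

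With probability at least $1-8SAe^{-L}$, the following bounds hold at every iteration:
$$|\xi_{sa}|\le H\sqrt{\frac L{2n}}\le\frac\Delta4\quad\text{outside }K,$$
$$|\xi_{sa}|\le\sqrt{\frac L{2N}}+2\gamma\sigma_{sa}\sqrt{\frac LN}+\frac{5HL}N\le(2\gamma\sigma_{sa}+1)\sqrt{\frac LN}\le\sqrt{\frac{v_{sa}L}N}\quad\text{on }K.$$
Work on this event. These bounds imply $\|\xi\|_\infty\le1$. By Cauchy–Schwarz, Lemma 2 and $N\ge Hn$, every occupancy measure under $x$ satisfies
$$\sum_K\mu_{sa}|\xi_{sa}|\le\sqrt{\frac{HL}N\langle\mu,v\rangle}\le\frac\Delta{20}\big(1+z(\mu)\big).$$

**Optimism.** Fix a starting state $s$. Let $\mu$ be the occupancy measure of the policy $\pi$ from step 1, and put $z=z(\mu)$ and $U=\sum_{K^c}\mu_{s'a}$.

Outside $K$, the residual plus the bonus lies in $[0,3\Delta/4]$. By (2), the value of $\pi^*$ with the bonus is at least $V(s)-\Delta/20$. The value of $\pi$ with the bonus is at most
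$$V(s)+\frac\Delta{20}(1+z)+\frac{3\Delta}4U-\Delta z.$$
Since $\pi$ is optimal for these rewards,
$$19z\le15U+2.\tag{10}$$

**Counting.** In step 2 we have $U\ge1$, so (10) gives $z\le17U/19\le0.9U$. At least one tenth of all added credit therefore goes to optimal pairs. There are $S$ optimal pairs and no credit exceeds 1, so the total credit never exceeds $10S$. Every pair in $K$ has credit 1, so $|K|\le10S$.

Each iteration enlarges $K$, so the algorithm must return in step 1. At that point $U=0$ for every starting state $s$. Then (10) gives $z<1$, which forces $\pi(s)=\pi^*(s)$. ∎
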